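\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Price of Decoupling: A Doubling Criterion for Multi-Location Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which shared costs force the controllers of a coupled system to communicate? We study $M$ inventories with convex holding/backlog costs that jointly pay a cost $c$ on their total order. Demands are independent across locations but may be nonstationary and correlated over time. A decoupled controller sees only its own demands, a clock, and a random seed distributed in advance; the seed is unnecessary over finite horizons. We show that the worst-case loss from decoupling is governed by a doubling condition: $c(z)\le Dc(y)$ whenever $z\le 2y$. (i) If the condition holds, decoupled policies are within a factor $O_D(\log 2M)$ of optimal. This covers every nondecreasing subadditive cost. (ii) If, in addition, the variable part of the cost doubles whenever the order grows by a factor $\lambda$, the loss is $O_D(\log\lambda)$, independently of $M$ and the horizon. This covers every fixed cost plus a positive power of the order. (iii) If a lower semicontinuous cost with $c(0)=0$ violates the condition for every $D$, the loss is unbounded already for two locations with i.i.d.\ demand. The policies are obtained by converting a coordinated policy, and are in general not of base-stock or $(s,S)$ form.
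\end{abstract}

\section{Introduction}
The rooms of a cold storage facility draw on one bank of compressors, much as the stores of a retail chain draw on one fleet of trucks. Disturbances in such systems are local, while the bill depends nonlinearly on the aggregate load. Economies of scale reward the locations for acting together, and congestion rewards them for taking turns. Both appear to require real-time communication. An operator deciding whether to build that infrastructure would like to read its potential value from the cost curve.

Inventory theory offers a precise setting for this question. For one location, base-stock and $(s,S)$ policies are optimal under linear and affine ordering costs \cite{arrow,scarf}. For several locations that share a fixed cost, there are long-standing heuristics \cite{balintfy,viswanathan} and recent numerical methods \cite{ata}. Guarantees for simple or decentralized rules are known in neighboring models, including one-warehouse multi-retailer systems \cite{hu} and stochastic server problems \cite{cogill}. Approximation algorithms for richer joint ordering costs \cite{nagarajan,bosman,levi} treat deterministic demand and a central planner.

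The closest work is that of John, Shah, Preiss, Alizadeh, and Marden \cite{john}, who posed the comparison studied here. If the cost of a total order $z$ lies between $lz$ and $hz$, they show that decoupled base-stock policies lose a factor $h/l$ in the worst case. If it lies between $K_l+lz$ and $K_h+hz$ for $z>0$, they show that decoupled $(s,S)$ policies lose at most $M\max\{K_h/K_l,h/l\}$. These bounds suggest that the value of coordination grows with the nonlinearity of the cost and with the number of locations. However, they combine the loss from a simple ordering rule with the loss from missing information, and they do not apply to costs such as $\sqrt z$ or a fixed cost plus $z^2$.

We isolate the loss from missing information, which we call the \emph{price of decoupling}, and study it for general cost curves. Throughout, holding/backlog costs are convex, demands are independent across locations, and the controllers share a clock and a random seed. Our contributions are as follows:

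(i) Theorem~\ref{thm:upper} treats \emph{moderate} costs, for which an order costs at most a constant times as much as any order of at least half its size. Their price of decoupling is at most logarithmic in $M$. Under a mild growth condition it is bounded by a constant. The cost may alternate between economies and diseconomies of scale, and demands may be nonstationary and correlated over time.

(ii) Theorem~\ref{thm:lower} proves the converse. Every cost in our model that is not moderate has an infinite price of decoupling, even with two locations and i.i.d.\ demand.

(iii) Corollary~\ref{cor} specializes these results. For a nondecreasing subadditive cost made of a fixed cost and a sector-bounded part, the factor $Mh/l$ of \cite{john} becomes $O(\log(2\min\{M,h/l\}))$ once all decoupled policies are allowed. For every affine-bounded cost, the factor $M$ becomes a universal constant.

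The proof draws on several known ideas. The term ``moderate'' comes from martingale inequalities \cite{bdg}. For convex costs, an upper bound already follows from decoupling inequalities \cite{delapena,ms}, as explained in Section~\ref{sec:examples}. Our use of conditional quantiles is a stochastic counterpart of the reduction from holding costs to time windows in deterministic replenishment \cite{nagarajan,bosman,levi}, and our use of shared randomness is related to correlated rounding \cite{kt}. The main new step is to generate, causally and from local information, ordering budgets that keep pace with a coordinated policy on \emph{every} time interval and whose \emph{sum} is cheap.

\section{Multi-Location Inventory Problem}\label{sec:model}
The inventory levels $x_t\in\mathbb{R}^M$ start from a given $x_0$ and obey
\begin{equation}
x_{t+1}=x_t+u_t-w_t ,
\end{equation}
where $u_t\in\mathbb{R}^M_{\ge0}$ is the order and $w_t\in\mathbb{R}^M_{\ge0}$ is the demand. The processes $W^i=(w^i_t)_{t\ge0}$, $i=1,\dots,M$, are mutually independent, and $\sup_t\E w_t^i<\infty$. Each $W^i$ is otherwise arbitrary.

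The holding/backlog costs $r^i:\mathbb{R}\to\mathbb{R}_{\ge0}$ are convex and radially unbounded. The ordering cost $c:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ is lower semicontinuous with $c(0)=0$, and is charged on $Z_t=\sum_iu^i_t$. We write $\1(z)$ for the indicator of $z>0$.

A \emph{policy} $\pi$ chooses $u_t$ as a measurable function of $w_0,\dots,w_{t-1}$ and a random seed that is independent of the demands. Its cost is
\begin{equation}\label{eq:cost}
J_\pi=\frac1N\sum_{t=0}^{N-1}\E\Big[c(Z_t)+\sum_{i=1}^M r^i(x^i_{t+1})\Big],
\end{equation}
or the limit superior of \eqref{eq:cost} when the horizon is infinite. A policy is \emph{decoupled} if each $u^i_t$ depends only on $t$, the seed, and $w^i_0,\dots,w^i_{t-1}$.

\begin{defn}
The \emph{price of decoupling} $\rho_M(c)$ is the least $\rho\in[1,\infty]$ such that
\[
\inf_{\pi\ \mathrm{decoupled}}J_\pi\le\rho\,\inf_\pi J_\pi
\]
for every $M$-location problem with ordering cost $c$, every initial condition, and every finite or infinite horizon. It is $\infty$ if no finite $\rho$ works.
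\end{defn}

Over a finite horizon the seed is unnecessary, because it can be fixed at a value that is no worse than average. If demands are also independent over time, memory is unnecessary too, by the argument of \cite{derman}. Indeed, with the seed fixed, let location $i$ draw $u^i_t$ from its conditional law given $x^i_t$. By induction on $t$, this preserves the law of each pair $(x_t^i,u_t^i)$. The pairs remain independent across locations, so \eqref{eq:cost} is unchanged. In this case our upper bounds therefore hold for the randomized state-feedback policies that are called decoupled in \cite{john}.

\subsection{Motivating Examples}\label{sec:examples}
A natural way to decouple a policy is to let each location run it privately, with simulated demands for all the others. Each location's orders keep their law but become independent of the other orders. For convex $c$, the inequality of Makarychev and Sviridenko \cite{ms} bounds the resulting ordering cost by $\E c(\Pi Z_t)$, where $\Pi$ is an independent Poisson variable of mean one. Thus $c(z)=z^2$ has $\rho_M(c)\le2$, although it lies in no sector.

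Private simulation fails under economies of scale. Let $c(z)=\sqrt z$, and suppose that the coordinated policy orders one unit for every location in a single period, which is uniform over a long horizon and nearly independent of any one location's demand. It pays $\sqrt M$, while the private simulations choose different periods and pay about $M$. A common timetable would repair this example, but it cannot anticipate a shock at one location. Our construction combines a random common timetable with private orders whose total cost is controlled by the independence of the demands.

\section{Policy Comparison}\label{sec:results}
Our bounds involve two properties of the ordering cost.

\begin{defn}
The cost $c$ is \emph{$D$-moderate} if $c(z)\le Dc(y)$ whenever $0\le z\le2y$. It is \emph{moderate} if this holds for some $D<\infty$.
\end{defn}

\begin{defn}
The cost $c$ has \emph{growth ratio} $\lambda\in[2,\infty)$ if there is $K\ge0$ such that
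\begin{equation}\label{eq:growth}
c(\lambda z)-K\ \ge\ 2\,(c(z)-K)\ \ge\ 0\qquad\text{for all }z>0 .
\end{equation}
By convention, every cost has growth ratio $\lambda=\infty$.
\end{defn}

\begin{theorem}[Moderate costs can be decoupled]\label{thm:upper}
For every $D$ there is a constant $C_D$ such that every $D$-moderate cost $c$ with growth ratio $\lambda\in[2,\infty]$ satisfies
\begin{equation}
\rho_M(c)\le C_D\log\big(2\min\{M,\lambda\}\big)\qquad\text{for all }M\ge1 .
\end{equation}
\end{theorem}

\begin{theorem}[Other costs cannot]\label{thm:lower}
There is a universal constant $C$ such that, if $\rho=\rho_2(c)$ is finite, then $c$ is $C\rho^{13}$-moderate. This remains true if $\rho_2(c)$ is defined using only infinite-horizon problems in which each location's demand is bounded and i.i.d.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:construction}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. Together they give a dichotomy: the price of decoupling is either infinite with two locations or at most logarithmic in the number of locations. Communication is indispensable when the cost has arbitrarily severe cliffs, so that a slightly larger order can cost far more, or some larger order can cost far less.

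\begin{cor}[Common cost classes]\label{cor}
Let $C$ denote a universal constant.
\begin{enumerate}[wide=0pt]
\item If $c$ is nondecreasing and subadditive, then $\rho_M(c)\le C\log(2M)$. If moreover $lz\le c(z)-K\1(z)\le hz$ for some $K\ge0$ and $h\ge l>0$, then $\rho_M(c)\le C\log(2\min\{M,h/l\})$.
\item If $c(z)=K\1(z)+mz^p$ with $K,m\ge0$ and $p>0$, then $\rho_M(c)$ is bounded by a constant that depends only on $p$.
\item If $K_l\1(z)+lz\le c(z)\le K_h\1(z)+hz$ with $K_l,l>0$, then $\rho_M(c)\le C\max\{K_h/K_l,h/l\}$.
\item If $c$ has a finite growth ratio, then $\sup_M\rho_M(c)<\infty$ if and only if $c$ is moderate.
\end{enumerate}
\end{cor}

The authors of \cite{john} ask whether the loss of decoupled $(s,S)$ policies under affine-bounded costs must grow with $M$. Part 3 does not decide this, since our policies form a larger class. It does show that any such growth comes from the restriction to that class of rules and can be avoided without communication.

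\begin{proof}
A nondecreasing subadditive cost is $2$-moderate, and the sector condition gives \eqref{eq:growth} with $\lambda=2h/l$. The cost in part 2 is $2^p$-moderate with growth ratio $\max\{2,2^{1/p}\}$. In part 3, $c$ lies between $K_l\1(z)+lz$ and $\max\{K_h/K_l,h/l\}$ times that function, so part 2 applies. Part 4 combines the two theorems.
\end{proof}

\section{Decoupled Policy Construction}\label{sec:construction}
This section proves Theorem~\ref{thm:upper}. Fix a problem and a \emph{reference policy} $\pi$ with $J_\pi<\infty$. The symbols $u_t^i$ and $Z_t$ refer to $\pi$, and we extend a finite horizon by zero orders. We assume $D\ge2$, and $C$ denotes constants that depend only on $D$.

Each location will collect \emph{tokens}, which are permissions to order, and will spend them to track a quantile of what $\pi$ would have ordered for it. We show that there are enough tokens to control the holding/backlog costs, and that spending all of them would be cheap.

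\subsection{Levels, Scales, and Cells}
We first replace $c$ by
\[
\sup_{y\le z}c(y)+\varepsilon(\1(z)+z),\qquad\varepsilon>0 .
\]
The new cost is nondecreasing, unbounded, and $D$-moderate. It has growth ratio $\lambda$, and $c(0+)>0$. It dominates the old cost, and it raises $J_\pi$ to at most $DJ_\pi+O(\varepsilon)$, where the implied constant may depend on $\pi$ and the problem.

The last claim holds because $\pi$ has finite average order volume. To see this, note that $\sum_{t<N}\E u^i_t\le\E|x^i_n|+|x_0^i|+n\sup_t\E w^i_t$ for $n\ge N$, and that $r^i$ grows at least linearly. For a finite horizon take $n=N$. For an infinite horizon take $n\in[N,2N]$ with $\E|x^i_n|=O(1)$. Since $\varepsilon$ is arbitrary, it suffices to prove the theorem for the new cost.

\emph{Levels.} Put $z_{-1}=0$ and $c_{-1}=c(0+)$. For $k\ge0$, let $z_k$ be the least integer power of two with $c(z_k)\ge2c_{k-1}$, and put $c_k=c(z_k)$. Then
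\begin{equation}\label{eq:levels}
z_k\ge2z_{k-1},\qquad 2c_{k-1}\le c_k\le2Dc_{k-1},\qquad z_{k+1}\le2\lambda^2z_k .
\end{equation}
For the last inequality, let $z\downarrow0$ in \eqref{eq:growth} to get $K=c(0+)\le c_k/2$. Hence $c(\lambda^2z_k)\ge4(c_k-K)\ge2c_k$. A number in $(z_{k-1},z_k]$ has \emph{level} $k$, and so does a reference order whose total $Z_t$ lies in that range.

\emph{Scales.} A \emph{scale} is an integer power of two that is at least $z_\kappa/M$, where $\kappa$ is its level. List the scales as $s_0<s_1<\cdots$, put $s_{-1}=0$, and let $\kappa_j$ be the level of $s_j$. Every $z_k$ is a scale, and each level contains at most $1+\log_2M\le M$ scales. If $s_j/2$ is not a scale, then $s_j/2<z_{\kappa_j}/M$. Consequently,
\begin{equation}\label{eq:scales}
2s_{j-1}\le s_j\le2s_{j-1}+2z_k/M\qquad\text{for all }k\ge\kappa_j .
\end{equation}

\emph{Time.} Identify period $t$ with the interval $(t,t+1]$, and stamp its reference order at time $t+\zeta$, where $\zeta$ is an independent uniform variable on $(0,1)$. Time intervals are open on the left and closed on the right. For an interval $I$, let $n_k(I)$ count the level-$k$ reference orders in $I$, and let $U^i_k(I)$ be the volume that they deliver to location $i$. Write $U^i(I)=\sum_kU^i_k(I)$.

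The measure $\Lambda_k(I)=\E n_k(I)$ has no atoms, and $\sum_k\Lambda_k$ gives mass at most one to each period. With $N_k=\Lambda_k((0,N])$, we obtain from \eqref{eq:levels} that
\begin{equation}\label{eq:reference}
\sum_{k\ge0}c_kN_k\le2D\sum_{t<N}\E c(Z_t)\qquad\text{for every }N .
\end{equation}

Let $\Prob_i$ and $\E_i$ denote probability and expectation with $W^i$ held fixed and with the other demands, the seed of $\pi$, and $\zeta$ integrated out. For events determined by the reference orders up to period $t$, they depend only on $w_0^i,\dots,w^i_{t-1}$. Location $i$ can therefore evaluate them at the start of period $t$.

\emph{Cells.} For $\ell\ge0$ let $\epsilon_\ell=2^{-8}4^{-\lceil\log_2(\ell+1)\rceil}$. This sequence is nonincreasing and satisfies
\begin{equation}\label{eq:eps}
\sum_{\ell\ge0}\epsilon_\ell<\frac1{150},\qquad \epsilon_\ell^{-1}\le2^{10}(\ell+1)^2,\qquad \frac{\epsilon_\ell}{\epsilon_{\ell+d}}\le4(d+1)^2 .
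\end{equation}
For $0\le\ell\le k$, cut $(0,\infty)$ into \emph{$(k,\ell)$-cells} at the first times $\tau$ at which $\Lambda_k((0,\tau])$ equals $\epsilon_\ell,2\epsilon_\ell,\dots$. Bounded cells have mass $\epsilon_\ell$. There may also be one unbounded cell, of mass at most $\epsilon_\ell$. For fixed $k$, these partitions are deterministic and nested. For $k\ge\kappa_j$, we write $\cQ_{k,j}$ for the partition into $(k,k-\kappa_j)$-cells.

\subsection{Tokens}
Each token has an owner, a time, a size, and a level. There are three kinds. All random variables introduced in this subsection are independent of one another and of the reference system, and together they form the seed of the new policy.

\emph{1) Bulk tokens.} Let $\theta^i_k$ be uniform on $(0,1)$. Location $i$ receives a token of size $z_k$ and level $k$ whenever $\theta^i_k+\E_iU^i_k((0,\tau])/z_k$ reaches a new integer.

\emph{2) Alarm tokens.} Within each $(k,\ell)$-cell, location $i$ monitors $\Prob_i(n_k((\tau_0,\tau])\ge1)$, where $\tau_0$ is initially the left endpoint of the cell. When this continuous function of $\tau$ reaches $4\epsilon_\ell$, the location raises a \emph{$(k,\ell)$-alarm} and resets $\tau_0$ to $\tau$. Thus every subinterval $I$ of a $(k,\ell)$-cell that contains no $(k,\ell)$-alarm of location $i$ satisfies
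\begin{equation}\label{eq:quiet}
\Prob_i(n_k(I)\ge1)\le4\epsilon_\ell .
\end{equation}
Each $(k,\ell)$-alarm gives the location one level-$k$ token of size $s_j$ for every $j$ with $\kappa_j=k-\ell$. These sizes total at most $2z_{k-\ell}$.

The next lemma bounds the number of alarms independently of $M$. The reason is that only a few independent observers can each find a rare event likely.

\begin{lemma}[Alarms are rare]\label{lem:alarms}
Let $I$ be a bounded initial segment of a $(k,\ell)$-cell, and let $A_i$ count the $(k,\ell)$-alarms of location $i$ in $I$. Then $\sum_i\E A_i\le\Lambda_k(I)/(2\epsilon_\ell^3)$.
\end{lemma}

\begin{proof}
Write $\epsilon=\epsilon_\ell$, and let $F_n=\{n_k(I)\ge2\epsilon n\}$ for $n\ge1$. Since $n_k(I)$ is an integer, $\Prob(F_n)\le\Lambda_k(I)\le\epsilon$.

Fix $W^i$ with $A_i\ge n$. There are $n$ disjoint subintervals of $I$, each of which contains a level-$k$ order with $\Prob_i$-probability $4\epsilon$. The fraction that contain one lies in $[0,1]$ and has mean $4\epsilon$, so it is at least $2\epsilon$ with probability at least $2\epsilon$. Hence $\Prob_i(F_n)\ge2\epsilon$. Chebyshev's inequality now gives
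\[
\Prob(A_i\ge n)\le\epsilon^{-2}\Var(\Prob_i(F_n)).
\]
The variables $\Prob_i(F_n)-\Prob(F_n)$ are the projections of the indicator of $F_n$ onto the spaces of centered square-integrable functions of $W^i$. These spaces are orthogonal by independence, so $\sum_i\Var(\Prob_i(F_n))\le\Prob(F_n)$. Finally, $\sum_n\Prob(F_n)\le\Lambda_k(I)/(2\epsilon)$.
\end{proof}

\emph{3) Shared tokens.} We first assign fractional weights and then round them to tokens. Call a cell $Q\in\cQ_{k,j}$ \emph{$(i,j)$-heavy} if $U^i_k(Q)>s_{j-1}$. If $Q$ is bounded and contains no $(k,k-\kappa_j)$-alarm of location $i$, its \emph{$(i,j)$-weight} is the $\Prob_i$-probability that it is $(i,j)$-heavy. Otherwise its weight is zero. By \eqref{eq:quiet}, the weight is at most $4\epsilon_{k-\kappa_j}$.

The \emph{level-$k$ slots} are the right endpoints of the bounded $(k,k)$-cells. Each bounded cell of $\cQ_{k,j}$ contains exactly $\epsilon_{k-\kappa_j}/\epsilon_k$ of them. Place the fraction $\epsilon_k/\epsilon_{k-\kappa_j}$ of the weight of $Q$ on each level-$k$ slot in the \emph{next} cell of $\cQ_{k,j}$. Let $a^{ij}_{tk}$ be the total $(i,j)$-weight on level-$k$ slots in period $t$, with $a^{ij}_{tk}=0$ for $k<\kappa_j$. Location $i$ knows this number at the start of period $t$.

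Let $L_{tk}$ be the number of level-$k$ slots in period $t$, and define
\[
\nu_{tk}=4\epsilon_kL_{tk}+\frac1{z_k}\sum_{i,j}s_j\E a^{ij}_{tk},\qquad f^{ij}_{tk}=\frac{a^{ij}_{tk}}{\nu_{tk}},
\]
with $0/0=0$. The rate $\nu_{tk}$ is deterministic and vanishes when $L_{tk}=0$. Each slot carries $(i,j)$-weight at most $4\epsilon_k$, so
\begin{equation}\label{eq:f}
0\le f^{ij}_{tk}\le1,\qquad \sum_{i,j}s_j\E f^{ij}_{tk}\le z_k .
\end{equation}

\begin{lemma}[Weights are small]\label{lem:weights}
We have $\sum_ka^{ij}_{tk}\le5$, $\ \nu_{tk}\le200$, and $\sum_{t<N}\nu_{tk}\le200N_k$.
\end{lemma}

\begin{proof}
We have $\epsilon_kL_{tk}\le\Lambda_k((t,t+1])+\epsilon_k$ and $\sum_{t<N}\epsilon_kL_{tk}\le N_k$. The first claim follows from $a^{ij}_{tk}\le4\epsilon_kL_{tk}$ and \eqref{eq:eps}.

Fix $i$, $k$, and a bounded interval $I$. Consider the pairs $(j,Q)$ for which $Q\in\cQ_{k,j}$ lies in $I$ and is $(i,j)$-heavy. Say that $(j',Q')$ is below $(j,Q)$ if $j'\le j$ and $Q'\subseteq Q$. Every level contains a scale, so $\kappa_{j-d}\ge\kappa_j-d$. By \eqref{eq:eps}, the scales of the pairs below $(j,Q)$ therefore sum to at most
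\[
\sum_{d\ge0}2^{-d}s_j\cdot4(d+1)^2=48s_j\le96\big(U^i_k(Q)+z_k/M\big),
\]
where the last step uses \eqref{eq:scales} and heaviness. The maximal pairs have disjoint cells, and each of these cells contains a level-$k$ order. Hence the scales of all the pairs sum to at most $96(U_k^i(I)+z_kn_k(I)/M)$.

Sum over $i$ and take expectations. The cells within $I$ then contribute at most $192\Lambda_k(I)$ to $z_k^{-1}\sum_{t,i,j}s_j\E a^{ij}_{tk}$. Taking $I=(0,N]$ proves the third claim. The cells that contribute to period $t$ lie in an interval of $\Lambda_k$-mass at most $1+2\epsilon_0$, which proves the second.
\end{proof}

To round the weights, set
\begin{equation}\label{eq:alpha}
\Theta=4\min\{M,\lambda\}^2,\qquad\alpha=2\log_2\Theta\ge4 .
\end{equation}
For each $k$, draw a Poisson process of \emph{level-$k$ ticks} $(\tau,R)\in(0,\infty)^2$, with intensity $\nu_{tk}\,d\tau\,dR$ for $\tau$ in period $t$. The collection $\xi$ of all ticks is the common timetable.

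Each pair $(i,j)$ has a \emph{phase}, which starts at a uniform point $\theta^{ij}\in(0,1)$ and grows at rate $16\sum_ka^{ij}_{tk}$ during period $t$. Let $\chi$ be its fractional part. For $n\ge1$, \emph{round} $n$ is the time during which the phase lies in $[n,n+1)$. During a round, a tick $(\tau,R)$ is \emph{eligible} if
\[
R\,(1-\chi(\tau))\le16\alpha .
\]
The pair accepts each eligible level-$k$ tick in period $t$ with probability $f^{ij}_{tk}$, using a fresh coin. The first accepted tick of each round gives location $i$ a token of size $s_j$, whose level is that of the tick.

Given $W^i$ and $\theta^{ij}$, the accepted ticks of a round form a Poisson process with intensity
\[
\frac{16\alpha}{1-\chi}\sum_ka^{ij}_{tk}\,d\tau=\frac{\alpha\,d\chi}{1-\chi}.
\]
It follows that
\begin{equation}\label{eq:survival}
\Prob\big(\text{the round has no token before phase }\chi\mid W^i,\theta^{ij}\big)=(1-\chi)^\alpha .
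\end{equation}
In particular, every completed round almost surely yields exactly one token. Note also that $\chi(\tau)$ is uniform given $W^i$, for each fixed $\tau$.

\subsection{Holding and Backlog Costs}
Let $b^i(I)$ be the total size of the tokens of location $i$ in $I$, and put $b_t^i=b^i((t,t+1])$. By construction, $b^i_t$ depends only on the new seed and $w_0^i,\dots,w^i_{t-1}$. In this subsection the new seed is held fixed, so the budgets are constants under $\Prob_i$.

\begin{lemma}[Tokens cover every interval]\label{lem:cover}
Almost surely, for every location $i$ and every bounded interval $I$ made of whole periods,
\[
\Prob_i\big(U^i(I)>20\,b^i(I)\big)\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
We may assume that $b=b^i(I)$ is finite. Let $j$ be the least index with $s_j>b$. Then $s_{j-1}\le b$, and location $i$ has no token of size $s_j$ in $I$.

\emph{Low levels.} For $k<\kappa_j$, the quantity $\E_iU^i_k(I)$ exceeds the total size of the location's level-$k$ bulk tokens in $I$ by at most $z_k$. These $z_k$ are distinct powers of two and are at most $s_{j-1}$. Hence
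\begin{equation}\label{eq:low}
\sum_{k<\kappa_j}\E_iU^i_k(I)\le3b .
\end{equation}

\emph{High levels near the boundary.} For $k\ge\kappa_j$, call a cell of $\cQ_{k,j}$ \emph{inner} if both it and the next cell lie in $I$. At most three other cells of $\cQ_{k,j}$ meet $I$. Location $i$ has no $(k,k-\kappa_j)$-alarm in $I$, since such an alarm would give a token of size $s_j$. Let $F$ be the event that, for some $k\ge\kappa_j$, a level-$k$ order falls in $I$ outside the inner cells of $\cQ_{k,j}$. By \eqref{eq:quiet} and \eqref{eq:eps},
\[
\Prob_i(F)\le12\sum_\ell\epsilon_\ell\le0.08 .
\]

\emph{High levels in the interior.} For $m\le j$, let $G_m$ count, over all $k\ge\kappa_j$, the $(i,m)$-heavy cells of $\cQ_{k,m}$ that lie in inner cells of $\cQ_{k,j}$. Consider any cell of $\cQ_{k,m}$ that lies in an inner cell. Either it contains an alarm that gives a token of size $s_m$, or its probability of being heavy is placed in full, as $(i,m)$-weight, on slots in $I$.

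A total $(i,m)$-weight $a$ in $I$ makes at least $16a-2$ rounds start and finish in $I$. Therefore, if location $i$ has $g_m$ tokens of size $s_m$ in $I$, then
\begin{equation}\label{eq:G}
\E_iG_m\le g_m+\tfrac18 .
\end{equation}
Since $g_j=0$, we get $\Prob_i(G_j>0)\le1/8$.

Suppose that $G_j=0$, and consider a positive level-$k$ delivery to location $i$ in an inner cell of $\cQ_{k,j}$. Its cell in $\cQ_{k,0}$ is $(i,0)$-heavy because $s_{-1}=0$. Let $m<j$ be the largest index at which its cell is heavy. The cell containing it in $\cQ_{k,m+1}$ is not heavy, so its cell in $\cQ_{k,m}$ delivers at most $s_m$. The inner cells thus deliver at most $\sum_{m<j}s_mG_m$ in total.

Outside $F\cup\{G_j>0\}$, we conclude that
\[
U^i(I)\le Y:=\sum_{k<\kappa_j}U_k^i(I)+\sum_{m<j}s_mG_m .
\]
By \eqref{eq:low} and \eqref{eq:G}, $\E_iY\le3b+b+2b/8\le5b$. So $\Prob_i(Y>20b)\le1/4$, including when $b=0$. The three exceptional probabilities sum to less than $1/2$.
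\end{proof}

We can now define the decoupled policy. Let $X^i_t=\sum_{s\le t}u^i_s$, and let
\[
H^i_t=\min\{y:\Prob_i(X^i_t\le y)\ge3/4\}.
\]
The cumulative orders of location $i$ under the new policy are
\begin{equation}\label{eq:policy}
V^i_{-1}=0,\qquad V^i_t=\min\{H^i_t,\ V^i_{t-1}+20b^i_t\}.
\end{equation}
The sequence $H^i_t$ is nondecreasing and $H^i_{-1}=0$. Hence the order $V^i_t-V^i_{t-1}$ lies in $[0,20b^i_t]$, and it uses only local information and the seed.

\begin{lemma}[Holding/backlog costs]\label{lem:holding}
At every location and in every period, the expected holding/backlog cost of \eqref{eq:policy} is at most four times that of $\pi$.
\end{lemma}

\begin{proof}
Since $V^i_t\le H^i_t$, we have $\Prob_i(X^i_t\ge V^i_t)\ge1/4$. Let $s\in\{-1,\dots,t\}$ be the last index with $V^i_s=H^i_s$. Then $V^i_t=H^i_s+20b^i(I)$ for $I=(s+1,t+1]$, so Lemma~\ref{lem:cover} gives
\[
\Prob_i(X^i_t\le V^i_t)\ge\Prob_i(X^i_s\le H^i_s)-\Prob_i(U^i(I)>20b^i(I))\ge\tfrac14 .
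\]
The function $\psi(y)=r^i(x^i_0+y-\sum_{n\le t}w^i_n)$ is convex and nonnegative. On at least one side of $V^i_t$ it is everywhere at least $\psi(V^i_t)$. Thus $\psi(V^i_t)\le4\E_i\psi(X^i_t)$, and we take expectations.
\end{proof}

\subsection{Ordering Costs}
Fix an integer $q$ with $2^{q/2}\ge2D$. For $T\ge0$ define
\begin{equation}\label{eq:phi}
\varphi_k(T)=2^{-k}\1(T)+\sum_{d=0}^{k-1}2^{-d}\min\Big\{1,\frac{2^dT}{z_{k-d-1}}\Big\}.
\end{equation}
This function is nondecreasing and countably subadditive. By \eqref{eq:levels}, for $0\le\ell\le k$,
\begin{equation}\label{eq:phismall}
\varphi_k(z_{k-\ell})\le\sum_{d\ge0}2^{-d}\min\{1,2^{2d+1-\ell}\}\le C2^{-\ell/2}.
\end{equation}
Appendix~\ref{app:split} proves the following deterministic inequality, which lets us treat each level separately: for all $T_0,T_1,\ldots\ge0$,
\begin{equation}\label{eq:split}
c\Big(\sum_kT_k\Big)\le C\sum_kc_k\big[\varphi_k(T_k)+(T_k/z_k)^q\big].
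\end{equation}

We also use a standard moment bound. If $S$ is a sum of independent variables with values in $[0,y]$ and $\E S=m$, then
\begin{equation}\label{eq:moment}
\E S^q\le m\,(m+qy)^{q-1}.
\end{equation}
This follows by induction on $q$ from $\E S^q\le m\,\E(S+y)^{q-1}$ and Minkowski's inequality.

\begin{lemma}[Tokens are cheap]\label{lem:cheap}
Let $T_{tk}$ be the total size, over all locations, of the level-$k$ tokens in period $t$. For all $k$ and $N$,
\[
\sum_{t<N}\E\varphi_k(T_{tk})\le C\alpha N_k,\qquad \sum_{t<N}\E(T_{tk}/z_k)^q\le CN_k .
\]
\end{lemma}

\begin{proof}
It suffices to prove both bounds for each kind of token. Fix $k$, and let $T_t$ denote the part of $T_{tk}$ of the kind under consideration.

\emph{Bulk tokens.} Each location receives at most one level-$k$ bulk token per period, independently of the others. The expected number over all locations is $\sum_i\E U^i_k((t,t+1])/z_k\le\Lambda_k((t,t+1])\le1$. Both bounds follow from $\varphi_k(z_k)\le2$ and \eqref{eq:moment}.

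\emph{Alarm tokens.} Let $A_{t\ell}$ count the $(k,\ell)$-alarms of all locations in period $t$. Lemma~\ref{lem:alarms} gives
\[
\E A_{t\ell}\le\epsilon_\ell^{-3},\qquad\sum_{t<N}\E A_{t\ell}\le\epsilon_\ell^{-3}N_k .
\]
A period contains at most one reference order, so one location raises at most $1+1/(4\epsilon_\ell)$ of these alarms per period. Alarms at different locations are independent. By \eqref{eq:moment}, $\sum_{t<N}\E A_{t\ell}^q\le C\epsilon_\ell^{-3q}N_k$.

We have $T_t\le2\sum_\ell z_{k-\ell}A_{t\ell}$. From \eqref{eq:phismall} and Jensen's inequality,
\[
\varphi_k(T_t)\le C\sum_\ell2^{-\ell/2}A_{t\ell},\qquad (T_t/z_k)^q\le4^q\sum_\ell2^{-\ell}A_{t\ell}^q .
\]
Both bounds follow because $\epsilon_\ell^{-1}$ grows only polynomially in $\ell$.

\emph{Shared tokens, first bound.} At most $N_k/\epsilon_k$ of the first $N$ periods contain a level-$k$ slot, and $T_t=0$ in the others. The first term of \eqref{eq:phi} therefore contributes at most $2^{-k}N_k/\epsilon_k\le CN_k$.

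For the other terms, fix $t$ and abbreviate $\nu=\nu_{tk}$ and $f^{ij}=f^{ij}_{tk}$. For $d<k$ let $\eta_d(T)=\min\{1,2^dT/z_{k-d-1}\}$. We claim that
\begin{equation}\label{eq:Theta}
\sum_{i,j}\eta_d(s_j)\,\E f^{ij}\le\Theta^{d+1}.
\end{equation}
By \eqref{eq:f} and \eqref{eq:levels}, the left side is at most $2^dz_k/z_{k-d-1}\le(4\lambda^2)^{d+1}$. Alternatively, only scales $s_j\le z_k$ contribute. At most $(d+1)M$ of them exceed $z_{k-d-1}$, and the rest sum to at most $2z_{k-d-1}$. So the left side is also at most $M((d+1)M+2^{d+1})\le(4M^2)^{d+1}$. This proves \eqref{eq:Theta}.

Insert a level-$k$ tick at a point $(\tau,R)$ in period $t$. It is eligible for $(i,j)$ only if $1-\chi\le16\alpha/R$. By \eqref{eq:survival}, it yields a token for $(i,j)$ with probability at most $(16\alpha/R)^\alpha\,\E f^{ij}$. The function $\eta_d$ is subadditive and bounded by one. The Mecke formula for Poisson processes \cite[Thm.~4.1]{last}, together with \eqref{eq:Theta}, gives
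\[
\E\eta_d(T_t)\le\nu\int_0^\infty\min\{1,\Theta^{d+1}(16\alpha/R)^\alpha\}\,dR\le32\,\alpha\,\nu\,2^{(d+1)/2},
\]
where we used $\Theta^{1/\alpha}=\sqrt2$ and $\alpha\ge2$. Multiply by $2^{-d}$, sum over $d$ and $t$, and apply Lemma~\ref{lem:weights}.

\emph{Shared tokens, second bound.} By Lemma~\ref{lem:weights}, at most $82$ rounds of a pair meet period $t$. Each location therefore contributes at most $164z_k$ to $T_t$. Given $\xi$, these contributions are independent. With $S=\E[T_t/z_k\mid\xi]$, inequality \eqref{eq:moment} yields
\begin{equation}\label{eq:S}
\E(T_t/z_k)^q\le C(\E S+\E S^q).
\end{equation}

We can write $S=\sum_eg(e,\xi)$, where $e=(\tau,R)$ ranges over the level-$k$ ticks in period $t$ and
\[
g(e,\xi)=\frac1{z_k}\sum_{i,j}s_j\,\E_{W^i,\theta^{ij}}\big[f^{ij}\,\sigma^{ij}(e,\xi)\big].
\]
Here $\sigma^{ij}=0$ unless $e$ falls in a round of $(i,j)$ and is eligible. In that case, $\sigma^{ij}$ is the product of the rejection probabilities of the earlier eligible ticks of that round. By \eqref{eq:f}, $0\le g\le1$. Adding ticks to $\xi$ cannot increase $g$.

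Let $\|\cdot\|_q$ denote the $L^q$ norm over $\xi$. Since $0\le\sigma^{ij}\le1$, equation \eqref{eq:survival} gives $\|\sigma^{ij}(e,\cdot)\|_q\le(1-\chi)^{\alpha/q}$. Minkowski's inequality, \eqref{eq:f}, and the uniformity of $\chi$ given $W^i$ imply
\[
\|g(e,\cdot)\|_q\le\int_0^1\1\{R(1-\chi)\le16\alpha\}(1-\chi)^{\alpha/q}\,d\chi .
\]
Let $\mu$ be the intensity measure of the level-$k$ ticks in period $t$. Integrating over $R$ first, we get
\begin{equation}\label{eq:gint}
\int\|g(e,\cdot)\|_q\,\mu(de)\le16\alpha\nu\int_0^1(1-\chi)^{\alpha/q-1}d\chi=16q\nu .
\end{equation}
For $1\le n\le q$, the multivariate Mecke formula \cite[Thm.~4.4]{last} states that
\[
\E\sum_{e_1,\dots,e_n\ \mathrm{distinct}}\ \prod_{m=1}^ng(e_m,\xi)=\int\E\prod_{m=1}^ng\big(e_m,\xi\cup\{e_1,\dots,e_n\}\big)\,d\mu^{n}.
\]
By the monotonicity of $g$, H\"older's inequality, and \eqref{eq:gint}, this is at most $(16q\nu)^n$. Expand $S^q$ and drop repeated factors using $g\le1$. Since $\nu\le200$, we obtain $\E S+\E S^q\le C\nu$. Now \eqref{eq:S} and Lemma~\ref{lem:weights} complete the proof.
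\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The total order of the policy \eqref{eq:policy} in period $t$ is at most $20\sum_kT_{tk}$, and $c(20z)\le D^5c(z)$. By \eqref{eq:split}, Lemma~\ref{lem:cheap}, and \eqref{eq:reference}, its expected ordering cost over the first $N$ periods is at most
\[
C\alpha\sum_kc_kN_k\le C\alpha\sum_{t<N}\E c(Z_t).
\]
This bound and Lemma~\ref{lem:holding} hold for every $N$ with the same policy. Its cost is therefore at most $C\alpha J_\pi$, for finite and infinite horizons alike. The theorem follows from \eqref{eq:alpha} by letting $\varepsilon\downarrow0$ and taking the infimum over $\pi$.
\end{proof}

\section{Conclusion}
For inventories with independent demand processes and convex holding/backlog costs, a doubling condition on the shared ordering cost determines whether controllers with a common clock and seed can do without communication. If the condition fails, two locations can already lose an unbounded factor. If it holds, the loss is at most logarithmic in the number of locations, and it is constant for costs with a finite growth ratio.

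Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:upper} is necessary; the cost $\log(1+z)$ is a natural test case. Our constants are large and have not been optimized. Finally, the construction starts from a coordinated policy and uses exact conditional probabilities, so we make no claim about computational efficiency. It would be valuable to attain similar guarantees with rules as simple as a thermostat with a timer.

\appendix
\subsection{Cost Decomposition}\label{app:split}
\begin{proof}[Proof of \eqref{eq:split}]
Suppose first that $S=\sum_kT_k$ is positive and finite, and let $m$ be its level. Then $c(S)\le c_m$. We consider two cases.

\begin{enumerate}[wide=0pt]
\item Suppose $\sum_{k\ge m}T_k\ge S/2$. Since $S>z_{m-1}$, some $k=m+d$ with $d\ge0$ has $T_k>2^{-d-2}z_{m-1}$. The term of \eqref{eq:phi} with index $d$, or its first term if $m=0$, gives $\varphi_k(T_k)\ge2^{-d}/4$. As $c_k\ge2^dc_m$, we get $c_k\varphi_k(T_k)\ge c_m/4$.

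\item Otherwise $\sum_{k<m}T_k>z_{m-1}/2$. Since $\sum_{d\ge0}2^{-d/2}<4$, some $k=m-1-d$ has $T_k\ge2^{-d/2}z_{m-1}/8\ge2^{d/2}z_k/8$. By \eqref{eq:levels} and the choice of $q$,
\[
c_k(T_k/z_k)^q\ge(2D)^{-d-1}c_m\,2^{dq/2}8^{-q}\ge\frac{c_m}{2D\,8^q}.
\]
\end{enumerate}
The case $S=0$ is trivial. If $S=\infty$, applying the inequality to partial sums shows that its right side is infinite.
\end{proof}

\subsection{Lower Bound Examples for Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\rho<\infty$. We use two infinite-horizon examples. In both, location 1 must respond at once to random demand, while location 2 has deterministic demand and can choose when to order.

\emph{The rigid location.} Given $z>0$, $p\in(0,1/2]$, and $\Gamma>0$, let the $w^1_t$ be i.i.d., equal to $z$ with probability $p$ and to $0$ otherwise. Take $x^1_0=z$ and $r^1(x)=\Gamma\operatorname{dist}(x,[0,z])$. The rule $u_0^1=0$, $u^1_t=w^1_{t-1}$ incurs no holding/backlog cost, and both coordinated policies below use it. Their costs do not depend on $\Gamma$.

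Under an arbitrary policy, put $y_t=x^1_t+u^1_t$. Then
\[
\E r^1(x^1_{t+1})\ge\Gamma p\,\E|y_t-z|,\qquad u^1_t-w^1_{t-1}=y_t-y_{t-1}.
\]
A policy of average cost $J$ therefore satisfies, for every $\delta>0$,
\begin{equation}\label{eq:rigid}
\limsup_{N\to\infty}\frac1N\sum_{t=1}^{N-1}\Prob\big(|u^1_t-w^1_{t-1}|>\delta\big)\le\frac{2J}{\Gamma p\delta}.
\end{equation}
Because $\rho<\infty$, the costs of nearly optimal decoupled policies stay bounded as $\Gamma\to\infty$. For these policies the right side of \eqref{eq:rigid} tends to zero. Moreover, under any decoupled policy the orders of location 2 are independent of $W^1$.

We also use the following consequence of \cite{hajek}. If a real process has a fixed initial value, bounded increments, and conditional drift toward the origin that is bounded away from zero outside a bounded set, then its absolute value has uniformly bounded mean.

\emph{Step 1: larger orders cannot be much cheaper.} We show that
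\begin{equation}\label{eq:step1}
c(z)\le2\rho\,c(y)\qquad\text{for }0\le z\le y .
\end{equation}
We may assume $0<z<y$. Take the rigid location with size $z$ and $p\le\min\{1/2,1-z/y\}$. Location 2 has demand $py$ in every period, $x_0^2=0$, and $r^2(x)=\gamma|x|$ with $\gamma>0$.

In the coordinated policy, location 2 orders $y-z$ whenever location 1 orders. In the other periods it orders $y$ if $x^2_t<0$, and nothing otherwise. Its inventory stays at least $-py$ and has drift $-pz$ when nonnegative, for $t\ge1$. Hence $\sup_t\E|x^2_t|<\infty$. Every nonzero total order equals $y$, so orders have long-run frequency $(pz+py)/y\le2p$. The cost is at most $2p\,c(y)+O(\gamma)$.

Under a decoupled policy of finite cost, $\E|x^2_N|$ is bounded along a subsequence. Along it, the average expected order of location 2 tends to $py$. The average of $\Prob(u^2_t>\delta)$ is thus at most $py/\delta+o(1)$. Use independence and \eqref{eq:rigid}, and let $\Gamma\to\infty$ and then $\gamma\to0$. This gives
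\[
p\,(1-py/\delta)\inf_{z'\ge0,\ |z'-z|\le2\delta}c(z')\le2\rho\,p\,c(y).
\]
Divide by $p$, and let $p\to0$ and then $\delta\to0$. Lower semicontinuity yields \eqref{eq:step1}.

\emph{Step 2: slightly larger orders cannot be much more expensive.} Fix $y>0$ and $\gamma>c(y)$. Take the rigid location with size $y$ and $p=1/4$. Location 2 has demand $y/2$ in every period, $x^2_0=0$, and $r^2(x)=\gamma|x|/y$.

In the coordinated policy, location 2 orders $y$ exactly when $x^2_t<0$ and location 1 does not order. The process $x^2_t/y$ is at most $1/2$, has drift $1/4$ when negative, and has a law that depends on no parameter. Hence $\sup_t\E|x^2_t|\le C_1y$ for a universal constant $C_1$. The total order is always $0$ or $y$, so the cost is at most $(1+C_1)\gamma$.

Now consider a decoupled policy, and divide time into blocks of $2n$ periods. Suppose that location 2 places no order of size at least $y/4$ in a block. Its inventory then falls by at least $y/4$ per period. Pairing periods that are $n$ apart shows that the holding/backlog cost of the block is at least $\gamma n^2/4$.

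Otherwise, let $t$ be the first period of the block with $u^2_t\ge y/4$. This period is determined by the seed, so in every block after the first we have $w^1_{t-1}=y$ with conditional probability $1/4$. If also $|u_t^1-w^1_{t-1}|\le y/20$, then the total order is at least $6y/5$. By \eqref{eq:step1}, it costs at least $c(6y/5)/(2\rho)$.

Average over the blocks, apply \eqref{eq:rigid} with $\delta=y/20$, and let $\Gamma\to\infty$. We obtain
\[
\min\Big\{\frac{\gamma n}8,\ \frac{c(6y/5)}{16\rho n}\Big\}\le\rho(1+C_1)\gamma .
\]
For $n=\lceil9\rho(1+C_1)\rceil$, the first term exceeds the right side, so the second term does not. Letting $\gamma\downarrow c(y)$ gives $c(6y/5)\le C_2\rho^3c(y)$ for a universal constant $C_2$.

Finally, let $z\le2y$. Since $2<(6/5)^4$, the two steps give
\[
c(z)\le2\rho\,c\big((6/5)^4y\big)\le2C_2^4\rho^{13}c(y). \qedhere
\]
\end{proof}

\end{document}
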